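\documentclass[onecolumn,journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ts}{\tilde\sigma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Global Consensus of Directed Matrix-weighted Networks Subject to Actuator Saturation Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Actuator saturation does not destroy consensus of single integrators when the edge weights are positive scalars, or when they are positive definite matrices and the network is undirected. This paper studies directed networks with positive definite matrix weights and entrywise saturation, assuming that the unsaturated network reaches consensus. Two mutually coupled agents are shown to reach global consensus exactly when the quotient $A_{12}A_{21}^{-1}$ of their weights has no negative principal minor. For one stationary leader and two followers with states of a fixed, sufficiently large dimension, no algorithm decides global consensus from the rational weights: the problem is $\Pi^0_2$-complete. The same holds for planar states and a fixed, sufficiently large number of followers. Undecidability persists under event-triggered communication whose errors obey a prescribed vanishing bound. The main step is to prove that global asymptotic stability of the continuous-time system $\dot w=\mathrm{sat}(Mw)$, with $M$ rational and Hurwitz, is $\Pi^0_2$-complete in a fixed dimension. This settles the continuous-time counterpart of a question of Sontag.
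\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{atrix-weighted} networks describe agents whose vector states are coupled across coordinates. For undirected networks, consensus is characterized by the null space of the matrix-valued Laplacian \cite{trinh,panbip}. Trinh and Ahn \cite{trinh} named a necessary and sufficient condition for directed networks as an open problem. Recent results on linear directed networks use degree dominance or balance conditions \cite{niu}. For any given linear network, however, consensus can at least be checked by a Hurwitz test.

Physical actuators saturate, and the known results for single integrators suggest that this changes nothing. With positive scalar weights, a directed spanning tree remains necessary and sufficient for global consensus, under both continuous and event-triggered communication \cite{li,yi}. Pan, Shao, Li, Li and Xi \cite{pan} proved that on undirected matrix-weighted networks the conditions for linear consensus also give global consensus under saturation. Their results cover leaderless and leader-follower networks, with or without event triggering. It is natural to look for one theorem that contains both cases, or at least for an exact condition on directed matrix-weighted networks. We show that no checkable condition exists.

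The question belongs to the stability theory of the saturated linear system $\dot w=\mathrm{sat}(Mw)$. Its global asymptotic stability was studied in the plane by Albertini and D'Alessandro \cite{albertini} and characterized there by Hu and Lin \cite{hulin}. For the discrete-time system $w^+=\mathrm{sat}(Mw)$, Blondel, Bournez, Koiran and Tsitsiklis \cite{bbkt} proved undecidability, answering a question of Sontag \cite{sontag}. That theorem is the closest predecessor of ours. In continuous time, stability problems have recently been proved undecidable for polynomial vector fields \cite{korda,sll} and for switched linear systems \cite{sllsw}. Those constructions use products of state variables or external switching, and neither is available here. Moreover, in $\dot w=\mathrm{sat}(Mw)$ each saturation drives its own integrator and there is no linear drift. A saturation therefore cannot hold a nonzero output while the state is at rest, so it cannot serve as a static logic gate. To our knowledge, decidability for this system was open.

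This paper makes three contributions. First, we give an exact algebraic condition for global consensus of two mutually coupled agents (Theorem~\ref{thm:two}). Second, we prove that global asymptotic stability of $\dot w=\mathrm{sat}(Mw)$ is $\Pi^0_2$-complete for rational Hurwitz matrices of a fixed size (Corollary~\ref{cor:sontag}). It is thus exactly as hard as deciding whether a program halts on every input. Third, we realize these systems as leader-follower networks with symmetric positive definite weights, using either three agents of fixed large dimension or a fixed large number of planar agents (Theorem~\ref{thm:main}). Neither three agents nor dimension two can be lowered. The hard instances remain hard under event triggering with a prescribed vanishing error bound (Corollary~\ref{cor:event}).

Several tools are borrowed. Alternating two banks of registers under a clock is a standard way to simulate a map by a flow \cite{branicky}. Our gates approximate the Skorokhod reflection map, and Gamarnik and Katz \cite{gk} encoded counter machines in reflected dynamics started from a given state. Reductions that control a counter machine from all of its configurations appear in \cite{kurtz,benamram}. The mechanism introduced here is an oscillator that clocks the computation and is powered by it. Friction takes a constant amount of amplitude in every turn, and only a valid infinite computation can compensate for this forever.

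Notation and background are collected in \S II, and \S III states the problem. Two leaderless agents are treated in \S IV, saturated linear systems in \S V, and leader-follower networks in \S VI. Examples follow in \S VII, and \S VIII concludes.

\section{Preliminaries}

\subsection{Notations}

Write $\mathbb N=\{0,1,\dots\}$, $\mathbb Z_+=\{1,2,\dots\}$ and $\underline n=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. We put $a_+=\max\{a,0\}$ and $\sigma(a)=\max\{-1,\min\{a,1\}\}$. Both functions, and inequalities between vectors, are understood entrywise. Positive definite matrices are symmetric, and $\preceq$ is the corresponding order.

A set $S\subseteq\mathbb Z_+$ is $\Pi^0_2$ if there is a program such that $\nu\in S$ exactly when the program halts on $(\nu,a)$ for every $a\in\mathbb N$. It is $\Pi^0_2$-complete if, in addition, every $\Pi^0_2$ set is many-one reducible to it. Complete sets exist, and neither they nor their complements are recursively enumerable \cite{rogers}.

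\subsection{Matrix-weighted Networks}

A directed matrix-weighted network consists of a set $\mathcal V$ of $n$ agents and weights $A_{ij}\in\mathbb R^{d\times d}$, $i\ne j$. The matrix $A_{ij}$ is positive definite if agent $i$ listens to agent $j$, and zero otherwise. We do not require $A_{ij}=A_{ji}$. The Laplacian $L$ has blocks $L_{ij}=-A_{ij}$ and $L_{ii}=\sum_{j\neq i}A_{ij}$. A \emph{leader} is an agent that listens to nobody. It is counted among the $n$ agents.

\subsection{Counter Systems}

\begin{defn}
A \emph{counter system} with $h$ counters is a nonempty family $\mathcal J$ of subsets of $\underline h$, together with vectors $\mu_J\in\{-1,0,1\}^h$, $J\in\mathcal J$, whose entries outside $J$ are nonnegative. An \emph{infinite run} is a sequence $c(0),c(1),\dots$ in $\mathbb N^h$ such that the support $J(j)$ of $c(j)$ lies in $\mathcal J$ and $c(j+1)=c(j)+\mu_{J(j)}$.
\end{defn}

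No initial configuration is prescribed in this definition.

\begin{lem}\label{lem:counter}
For every $\Pi^0_2$ set $S$ there is a counter system with the following properties.

(a) For each $\nu\in\mathbb Z_+\setminus S$, there is an infinite run along which $c_1+c_2=\nu$.

(b) Every infinite run contains infinitely many configurations with $c_2=0$ and $c_1\notin S$.
\end{lem}

\begin{IEEEproof}
Machines with a finite control and finitely many counters, which can be incremented, decremented and tested for zero, can simulate any program \cite{minsky}. Let $\mathcal M$ be such a machine for the program defining $S$. A second machine keeps three numbers $\nu,a,t$ in counters, each with a spare counter, and repeats four stages.
\begin{enumerate}
\item Empty the counters of $\mathcal M$ and a timer.
\item Copy $\nu$ and $a$ to the input counters of $\mathcal M$, and $t$ to the timer. A number is copied by moving it unit by unit to its spare counter while incrementing the target, and then emptying the spare counter back.
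\item Run $\mathcal M$, decrementing the timer at each step, until the timer is empty. Stop if $\mathcal M$ halts.
\item Increment $t$.
\end{enumerate}
Let $c_1$ hold $\nu$ and let $c_2$ be its spare. A unit is moved in one step, so $c_1+c_2$ is constant. If $\nu\notin S$, a suitable $a$ gives an infinite run.

Conversely, each stage terminates from any configuration, so an infinite run makes infinitely many passes. After one complete pass, every pass starts with empty spares, the same $\nu$ and $a$, and a larger $t$. Hence $\mathcal M$ does not halt on $(\nu,a)$, and $\nu\notin S$.

To remove the finite control, insert idle states so that no state is its own successor, and add one counter per state. A step decrements the counter of the current state and increments that of the next. Let $\mathcal J$ consist of the supports containing exactly one state counter, which must not be that of the stopping state. In an infinite run this counter equals $1$, since otherwise the next support is not in $\mathcal J$. Thus the infinite runs are unchanged.
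\end{IEEEproof}

\section{Problem Formulation}

As in \cite{pan}, the agents are single integrators with states $x_i\in\mathbb R^d$ and saturated inputs,
\begin{equation}\label{eq:net}
\dot x_i=\sigma\Big(\sum_{j\ne i}A_{ij}(x_j-x_i)\Big),\quad i\in\mathcal V,
\qquad\text{that is,}\qquad \dot x=\sigma(-Lx).
\end{equation}
Any common saturation level is reduced to $1$ by rescaling $x$.

\begin{defn}
The network reaches \emph{global consensus} if $x_i(t)-x_j(t)\to0$ for all $i,j\in\mathcal V$ and all initial states.
\end{defn}

\textbf{Assumption 1.} The unsaturated network $\dot x=-Lx$ reaches consensus from every initial state.

The problem $\mathsf{GC}(n,d)$ asks whether a given network of $n$ agents, with rational $d\times d$ weights satisfying Assumption~1, reaches global consensus. The differences between the agents' states and that of one fixed agent obey a system $\dot X=B\sigma(B'X)$. Assumption~1 says that $BB'$ is Hurwitz, which is decidable. The next lemma therefore places $\mathsf{GC}(n,d)$ in $\Pi^0_2$.

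\begin{lem}\label{lem:upper}
For rational $B,B'$ with $BB'$ Hurwitz, convergence to zero of all solutions of $\dot X=B\sigma(B'X)$ is a $\Pi^0_2$ property.
\end{lem}

\begin{IEEEproof}
A Lyapunov equation yields a computable, open, forward invariant ellipsoid $\mathcal U$ around $0$ on which the system is linear. By compactness, all solutions converge if and only if for every $a\in\mathbb N$ there is $t\in\mathbb N$ such that the time-$t$ flow maps $\{\|X\|\le a\}$ into $\mathcal U$. The vector field has a known Lipschitz constant. So such an inclusion, when true, is confirmed by Euler's method with error bounds on a fine enough grid.
\end{IEEEproof}

\section{Leaderless Matrix-weighted Networks of Two Agents}

\begin{thm}\label{thm:two}
Let $\mathcal V=\{1,2\}$ and let $A_{12}$ and $A_{21}$ be positive definite. Then Assumption~1 holds, and \eqref{eq:net} reaches global consensus if and only if all principal minors of $A_{12}A_{21}^{-1}$ are nonnegative.
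\end{thm}

\begin{IEEEproof}
Put $P=A_{12}$, $Q=A_{21}$ and $z=x_1-x_2$, so that $\dot z=-\sigma(Pz)-\sigma(Qz)$. Assumption~1 holds because $P+Q$ is positive definite. For $V=\frac12z^T(P+Q)z$,
\[
\dot V=-\sum_{i=1}^d\big((Pz)_i+(Qz)_i\big)\big(\sigma((Pz)_i)+\sigma((Qz)_i)\big).
\]
Since $\sigma$ is odd and nondecreasing, $\dot V\le0$, with equality only at equilibria. By LaSalle's principle, global consensus is equivalent to the absence of nonzero equilibria.

An equilibrium satisfies $\sgn(Pz)=-\sgn(Qz)$ entrywise. Conversely, a large multiple of any such $z$ is an equilibrium. A nonzero $z$ with this sign relation exists exactly when $P+DQ$ is singular for some positive diagonal $D$. With $U=PQ^{-1}$, we use the classical expansion in principal minors (cf.\ \cite{fiedler}),
\[
\det(U+D)=\sum_{J\subseteq\underline d}\det U_{JJ}\prod_{i\notin J}D_{ii},
\]
where the empty minor is $1$. If no minor is negative, the sum is positive. If $\det U_{JJ}<0$, take $D_{ii}=1/t$ on $J$ and $D_{ii}=t$ elsewhere. For large $t$ the sum is negative, whereas it is positive for $D=tI$. It therefore vanishes for some positive diagonal $D$.
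\end{IEEEproof}

\begin{rem}\label{rem:easy}
If exactly one of the two weights is zero, the same function $V$ proves global consensus. Hence $\mathsf{GC}(2,d)$ is decidable for all $d$. So is $\mathsf{GC}(n,1)$ for all $n$, by the spanning tree criterion \cite{li,yi}.
\end{rem}

\section{Saturated Linear Systems}

We now prove a robust hardness result for a single saturated system. Disturbances are measurable, and solutions are absolutely continuous.

\begin{thm}\label{thm:core}
Let $S$ be a $\Pi^0_2$ set. There exist $N\in\mathbb Z_+$, $\varepsilon>0$ and rational $N\times N$ matrices $M_0,M_1$ such that $M(\lambda)=M_0+\lambda M_1$ is Hurwitz for all $\lambda\in[0,1]$, and such that for each $\nu\in\mathbb Z_+$ the system
\begin{equation}\label{eq:core}
\dot w=\sigma\big(M(1/\nu)w+\omega(t)\big)
\end{equation}
has the following properties.

(a) If $\nu\in S$ and $\limsup_{t\to\infty}\|\omega(t)\|<\varepsilon$, then every solution satisfies $\dot w=M(1/\nu)w+\omega$ from some time on.

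(b) If $\nu\notin S$, there are balls of arbitrarily large radius such that $\|w(t)\|\to\infty$ whenever $w(0)$ lies in the ball and $\|\omega(t)\|\le\varepsilon$ for all $t$.
\end{thm}

Fix $S$ and the counter system of Lemma~\ref{lem:counter}. We first build a map whose output stays large only while it follows an infinite run. We then realize this map with a clock whose amplitude is replenished by the output.

\subsection{A Self-checking Map}

The state is $Z=(z,\rho,q,o)\ge0$, with $z\in\mathbb R^h$ and scalars $\rho,q,o$. The vector $z$ stores the counters in units of $\rho$, the entry $q$ is an alarm, and $o$ is the output. There are two inputs $r,\Phi\ge0$ and two parameters $\lambda,\gamma\in[0,1]$. For $J\in\mathcal J$ put
\[
D_J=\max\Big\{\max_{i\notin J}z_i,\ \max_{i\in J}(\rho-z_i)_+\Big\},\qquad
\chi_J=\min\{\rho,(2\rho-4D_J)_+\},
\]
where an empty maximum is $0$. Since $D_J+D_{J'}\ge\rho$ for $J'\ne J$,
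\begin{equation}\label{eq:select}
D_J\le\rho/4\quad\Longrightarrow\quad \chi_J=\rho\ \text{ and }\ \chi_{J'}=0\ \text{ for all }J'\ne J.
\end{equation}
Define
\begin{align*}
\tilde z&=(1+\gamma)\Big(z+\sum_{J\in\mathcal J}\chi_J\mu_J\Big)_+,\qquad \tilde\rho=(1+\gamma)\rho+\Phi,\\
\beta&=\Big(\min_{J\in\mathcal J}D_J-\frac\rho8\Big)_+
+\Big(|\lambda(z_1+z_2)-\rho|-\frac{\lambda\rho}8\Big)_+
+\big(2\|(\tilde z,\tilde\rho)\|-r\big)_+,\\
\tilde q&=\max\{(1+\gamma)(q+\beta),\ (8(q+\beta)-\rho)_+\},\qquad \tilde o=(r-2q)_+ .
\end{align*}
Let $G(Z,r,\Phi)$ be the vector $(\tilde z,\tilde\rho,\tilde q,\tilde o)$ with every entry clipped from above at $r$. In particular,
\begin{equation}\label{eq:clip}
G\ge0\quad\text{and}\quad\|G(Z,r,\Phi)\|\le r\qquad\text{for all }Z\ge0.
\end{equation}
The three terms of $\beta$ detect an illegal configuration, a wrong value of $c_1+c_2$, and overflow. A \emph{$\delta$-orbit} is a finite or infinite sequence $Z(j)\ge0$ with $\|Z(j+1)-G(Z(j),r(j),\Phi)\|\le\delta$.

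\begin{lem}\label{lem:map}
Let $\nu\in\mathbb Z_+$, $\lambda=1/\nu$, $0<\gamma\le1/2$ and $\delta,\Phi>0$.

(a) Suppose that $\nu\in S$, $\Phi\ge10\delta$, $r(j)\ge\Phi$ and $r(j+1)\le1.1\,r(j)$ for all $j$. Then every infinite $\delta$-orbit has $o(j)\le\delta$ for all large $j$.

(b) If $\nu\notin S$, there are $Z_*\ge0$ and $r_*$ such that every $\delta$-orbit with $Z(0)=Z_*$ and $r(j)\ge r_*(1+2\gamma)^j$ satisfies $o(j+1)\ge r(j)/2$.
\end{lem}

\begin{IEEEproof}
Quantities without an argument are taken at step $j$.

(a) For $j\ge1$ we have $\rho\ge\Phi-\delta\ge0.9\Phi\ge9\delta$, and hence $\tilde\rho\le3\rho$.

Suppose first that $q+\beta\ge\rho/2$ at some step $j\ge1$. Then $\tilde q\ge6(q+\beta)\ge\tilde\rho$, so
\[
q(j+1)\ge\rho(j+1)-2\delta\ge\rho(j+1)/2.
\]
The supposed inequality therefore persists. At all later steps $q\ge\delta$, and
\[
q(j+1)\ge\min\{r,6q\}-\delta\ge\min\{0.9r,5q\}.
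\]
Thus $q(j+1)/r(j+1)\ge\min\{0.8,4q/r\}$. Eventually $q\ge0.8r$, so $\tilde o=0$ and $o(j+1)\le\delta$.

It remains to exclude the case that $q+\beta<\rho/2$ for all $j\ge1$. In that case the third term of $\beta$ forces $\|(\tilde z,\tilde\rho)\|<r$, so $\tilde z$ and $\tilde\rho$ are not clipped. Hence $\rho(j+1)-(1+\gamma)\rho(j)\in[0,2\Phi]$. It follows that $\rho(j)-\pi(j)$ is bounded, where $\pi(j)=\pi_0(1+\gamma)^j$ for some $\pi_0>0$. Let a hat denote division by $\pi(j)$. Since $r>\tilde\rho\ge(1+\gamma)(q+\beta)$,
\[
\hat q(j+1)\ge\hat q(j)+\hat\beta(j)-\delta/\pi(j+1).
\]
The sequence $\hat q$ is bounded, so $\hat\beta\to0$. For all large $j$ there is consequently $J(j)\in\mathcal J$ with
\begin{equation}\label{eq:near}
\hat z_i\le0.15\ \ (i\notin J(j)),\qquad \hat z_i\ge0.85\ \ (i\in J(j)),\qquad |\hat z_1+\hat z_2-\nu|\le0.15.
\end{equation}
By \eqref{eq:select}, $\hat z(j+1)$ differs from $(\hat z(j)+\mu_{J(j)})_+$ by at most a constant times $1/\pi(j)$.

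Choose a late step $j_0$ from which these errors sum to less than $0.1$. Let $c(j_0)\in\mathbb N^h$ be nearest to $\hat z(j_0)$, and put $c(j+1)=c(j)+\mu_{J(j)}$. If $c(j)\in\mathbb N^h$ and $\|\hat z(j)-c(j)\|\le0.6$, then \eqref{eq:near} shows that $c(j)$ has support $J(j)$. Then $c(j+1)\in\mathbb N^h$, and the distance grows by at most the error of that step. By induction, $c$ is an infinite run that stays within $0.6$ of $\hat z$. Whenever $c_2=0$, \eqref{eq:near} gives $|c_1-\nu|\le0.9$, so $c_1=\nu\in S$. This contradicts Lemma~\ref{lem:counter}(b).

(b) Take the run $c$ of Lemma~\ref{lem:counter}(a). Put $Z_*=(\pi_0c(0),\pi_0,0,0)$, $\pi(j)=\pi_0(1+\gamma)^j$ and $E=\|z-\rho c\|$. We show by induction that
\begin{equation}\label{eq:good}
\max\{E,q\}\le\rho/16,\qquad 2\|(\tilde z,\tilde\rho)\|\le r.
\end{equation}
At a step where \eqref{eq:good} holds, the support $J$ of $c$ has $D_J\le E$. Therefore $\beta=0$, $\tilde q=(1+\gamma)q$, and $\tilde z$ is within $(1+\gamma)E$ of $(1+\gamma)\rho\,c(j+1)$. Each of the quantities $E$, $q$ and $|\rho-\pi|$ starts at zero. At such a step it becomes at most $(1+\gamma)$ times its old value plus $(\Phi+\delta)(\|c(0)\|+j+2)$.

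Hence, if \eqref{eq:good} holds before step $j$, all three are at most $C_1(1+\gamma)^j$ at step $j$, with $C_1>0$ independent of $\pi_0$ and $r_*$. The choice $\pi_0=17C_1$ gives the first inequality in \eqref{eq:good}. Then $\|(\tilde z,\tilde\rho)\|\le C_2(j+1)(1+\gamma)^j$ with $C_2$ independent of $r_*$, so a large $r_*\ge4\delta$ gives the second. Finally, $q\le r/32$ and $o(j+1)\ge r-2q-\delta\ge r/2$.
\end{IEEEproof}

\subsection{Realization by Saturated Integrators}

Minima, maxima and absolute differences of nonnegative numbers can be written with sums and the operation $(v-v')_+$. Thus $G$ is computed by a layered circuit in which each gate outputs either a nonnegative linear combination of values in the preceding layer, or $(v-v')_+$ for two such values. Each coefficient is a rational constant, $\lambda$, or $1+\gamma$. After adding copying layers, we may assume that layer $1$ holds $(Z,r,\Phi)$ and layer $m-1$ holds $G$, where $m$ is divisible by $4$.

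Multiply all coefficients, including the pair $(1,-1)$ of each gate $(v-v')_+$, by a rational $\theta\in(0,1/4]$, and call the results $W_{ij}$. Choose $\theta$ so that $\sum_j|W_{ij}|\le1/4$ for all $\lambda,\gamma\in[0,1]$. Close the circuit into a ring with a layer $0$ that has one gate for each entry of $Z$. This gate reads its counterpart in layer $m-1$ with weight $\Lambda=\theta^{1-m}$, and is read by its counterpart in layer $1$ with weight $\theta$.

Below, $\ts(\cdot)$ means $\sigma(\cdot+\omega_\ell(t))$, where each saturation has its own entry $\omega_\ell$ of the disturbance. The \emph{clock} has states $\xi=(\xi_1,\xi_2)$ and $f$, and parameters $\Phi\ge1$ and $\eta\ge0$:
\begin{equation}\label{eq:clock}
\dot\xi_1=-s_2-\dot f+\eta\,\dot b_o,\qquad \dot\xi_2=s_1,\qquad \dot f=\frac{s_1-2s_3}{40},
\end{equation}
where $s_1=\ts(\xi_1)$, $s_2=\ts(\xi_2)$ and $s_3=\ts(f/(2\Phi))$. Put
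\[
p_0=\frac{s_1+s_2}2,\qquad p_1=\frac{s_2-s_1}2,\qquad p_{l+2}=-p_l,\qquad K=20\Lambda.
\]
A gate $i$ in layer $l$ has two states,
\begin{equation}\label{eq:gate}
\dot y_i=K\big(p_l-\ts(y_i)\big)+g_i,\qquad \dot b_i=\ts(y_i-b_i),\qquad g_i=-\sum_jW_{ij}\dot b_j.
\end{equation}
The gates for $r$ and $\Phi$ in layer $1$ instead have $g_i=\theta p_1/8$ and $g_i=-\theta\dot f/2$, respectively. In \eqref{eq:clock}, $b_o$ belongs to the gate for $o$ in layer $0$. Always $|g_i|\le\Lambda$, and $|g_i|\le1/4$ outside layer $0$.

There are exactly as many saturations as states. Hence \eqref{eq:clock} and \eqref{eq:gate} take the form
\begin{equation}\label{eq:square}
\dot X=B\sigma(B'X+\omega)
\end{equation}
with square matrices. Here $B$ is affine in $\lambda$, and $B'$ does not depend on $\lambda$.

For the rest of this subsection, assume $\|\omega\|\le1/(4\Phi)$ and fix a number $C\ge C_*:=3\Lambda+7$. \emph{The constants in $O(\cdot)$ depend only on $C$, $\theta$ and the circuit. They do not depend on $\Phi,\eta,\gamma,\lambda,\omega$ or the solution.}

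Call $R=|\xi_1|+|\xi_2|$ the \emph{amplitude}. \emph{Phase} $k$ is an interval $[t_k,t_{k+1}]$ in which $\xi$ crosses one quadrant, from argument $k\pi/2$ to $(k+1)\pi/2$. Write $T_k=t_{k+1}-t_k$ and $R_k=R(t_k)$. The \emph{core} of the phase is $[t_k+3,t_{k+1}-3]$.

\begin{lem}\label{lem:clock}
The bound $|f|\le\Phi+C$ is forward invariant, and every solution eventually has $|f|\le\Phi+1$. There are $\eta_0\in(0,1/40]$, depending only on $m$, and $R_*=R_*(C,\Phi)$ such that the following holds when $\eta\le\eta_0$ and $|f|\le\Phi+C$. A solution that stays in $R\ge R_*$ reaches a coordinate axis. If $\xi(t_k)$ has argument $k\pi/2$ and $R_k\ge R_*$, then phases $k,\dots,k+m$ follow, and:

(a) any two of the numbers $R_j,T_j$ with $k\le j\le k+m$ have ratio at most $1.1$;

(b) on the core of phase $k$, $(s_1,s_2)$ equals the sign pattern $(\varsigma_1,\varsigma_2)$ of the quadrant, so that $p_l=\cos((k-l)\pi/2)$;

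(c) $|f(t_{k+1})-\varsigma_1\Phi|\le2$, and $R_{k+1}-R_k=\varsigma_1\big[\eta b_o-f\big]_{t_k}^{t_{k+1}}+O(1)$.
\end{lem}

\begin{IEEEproof}
When $|f|\ge\Phi+1$, the modulus $|f|$ decreases at rate at least $1/(80\Phi)$. When $s_1=\varsigma_1$ and $\varsigma_1f\le\Phi-1$, the quantity $\varsigma_1f$ increases at least at that rate. The first observation proves the opening claims.

We have $|\dot f|+\eta\le0.1$, and $s_i=\sgn\xi_i$ if $|\xi_i|\ge2$. So while one coordinate of $\xi$ has modulus at least $2$, the other moves in the counterclockwise sense with speed in $[0.9,1.1]$. At large amplitude, $\xi$ therefore reaches an axis and crosses the quadrants in order. A coordinate has modulus below $2$ only within time $3$ of a crossing, which gives (b).

Integrating \eqref{eq:clock} over a phase shows that $|T_k-R_k|$ and $|R_{k+1}-T_k|$ are at most $\eta T_k+O(\Phi)$. This gives (a) for small $\eta_0$ and large $R_*$.

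A long core brings $f$ within $1$ of $\varsigma_1\Phi$, and $f$ moves by less than $1$ in the remaining time. Finally, $R=\varsigma_1\xi_1+\varsigma_2\xi_2$ during the phase, so
\[
\dot R=(\varsigma_2s_1-\varsigma_1s_2)+\varsigma_1(\eta\dot b_o-\dot f).
\]
The first term vanishes on the core. This proves (c).
\end{IEEEproof}

Call a gate \emph{empty} when $|y_i|\le C$ and $|b_i|\le C$.

\begin{lem}\label{lem:sim}
Let $\eta\le\eta_0$. There is an integer $\delta(C)\ge1$, independent of $\Phi,\eta,\gamma,\lambda$, with the following property if $R_*(C,\Phi)$ is large enough. In each case below there are vectors $Z^k\ge0$, indexed by even $k$ and with last entries $o^k$, such that
\begin{align}
\big\|Z^{k+m}-G(Z^k,T_{k+1}/8,\Phi)\big\|&\le\delta(C),\label{eq:sim}\\
\big|R_{k+3}-R_{k+1}-\eta(o^k+o^{k+2})+2\Phi\big|&\le\delta(C).\label{eq:balance}
\end{align}

(a) If $R(t)\ge R_*$ for all large $t$, these inequalities hold for all large even $k$.

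(b) Let $Z^0\ge0$ and $\|Z^0\|\le R_1/5$. Suppose that at time $t_1$ we have $|f-\Phi|\le C$, both states of each gate in layer $0$ are within $C$ of the corresponding entry of $Z^0$, and all other gates are empty. Then the inequalities hold from $k=0$ on, for as long as the phases start with amplitude at least $R_*$.
\end{lem}

\begin{IEEEproof}
A gate in layer $l$ is \emph{active} in phase $k$ if $k-l$ is even, and \emph{passive} otherwise. The \emph{sign} of an active gate is $\cos((k-l)\pi/2)$. It equals the sign that the preceding layer had in the preceding phase; for $l=0$ this uses that $4$ divides $m$. The equations are odd, so we describe only the sign $+1$. Omit the gate index, and write $\tau=t-t_k$.

\emph{Step 1: passive phases.} Two facts follow from \eqref{eq:gate}.
\begin{itemize}
\item If $|y|\ge2$, then $|y|$ grows at rate at most $\Lambda$. On the core of a passive phase it decreases at rate at least $19\Lambda$.
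\item If $|y-b|\ge2$, then $b$ moves toward $y$ at unit speed.
\end{itemize}
In a passive phase $k$, the first fact gives
\begin{equation}\label{eq:p1}
|y(t_{k+1})|\le\max\{C_*,\ |y(t_k)|-10\Lambda T_k\}.
\end{equation}
If $|y(t_k)|\le T_k/3$, then $|y|\le2$ for $T_k/10\le\tau\le T_k-3$, and the second fact gives
\begin{equation}\label{eq:p2}
|b(t_{k+1})|\le\max\{7,\ |b(t_k)|-T_k/2\}.
\end{equation}
Suppose that $y(t_k)$ and $b(t_k)$ both equal $v+O(1)$, with $v\ge0$. Then $-O(1)\le y\le(v-\tau)_++O(1)$ during the phase. The second fact transfers both bounds to $b$, and $|\dot b|\le1$ gives $b\ge v-\tau-O(1)$. Hence
\begin{equation}\label{eq:p3}
b(t_k)-b(t)=\min\{v,\tau\}+O(1).
\end{equation}

\emph{Step 2: active phases.} Let phase $k$ be active, and assume $|y(t_k)|\le C$. By \eqref{eq:p1} this holds in all late active phases, since $|y|$ gains at most $2+\Lambda T_k$ in each of them. Put
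\[
a(t)=\int_{t_k}^tg,\qquad Y(t)=a(t)-\min_{t_k\le s\le t}a(s).
\]
We claim that $y=Y+O(1)$ throughout the phase. The time outside the core contributes only $O(1)$. On the core, $\dot y-g=K(1-\ts(y))$ is nonnegative, vanishes for $y\ge2$, and equals $2K$ for $y\le-2$. Thus $y\ge-O(1)$, and $y(t)\ge a(t)-a(s)-O(1)$ for all $s\le t$. For the reverse bound, let $s$ be the last time in $[t_k,t]$ with $y(s)\le C$. Then $y(t)\le a(t)-a(s)+O(1)$. This proves the claim.

Suppose that $Y\le T_k/4$ throughout the phase. Then $|y|\le T_{k+1}/3-2$, and so $|b(t_{k+1})|\le\max\{|b(t_k)|,T_{k+1}/3\}$. By \eqref{eq:p1} and \eqref{eq:p2},
\begin{equation}\label{eq:reset}
|y(t_{k+2})|\le C_*,\qquad |b(t_{k+2})|\le\max\{7,\ |b(t_k)|-T_{k+1}/2\}.
\end{equation}
As long as the bound on $Y$ holds, a gate that starts one active phase empty also starts the next one empty. Any other gate reaches this situation after finitely many phases.

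Call the active phase \emph{regular, with value} $v=Y(t_{k+1})\ge0$, if the gate starts it empty, $Y\le T_k/4$, and $b(t_{k+1})=v+O(1)$. Outside layer $0$, the function $Y$ is $\frac14$-Lipschitz whatever the other gates do. So $Y\le T_k/4$, and the second fact of Step~1 gives $b=Y+O(1)$ if the gate starts empty. These gates are therefore regular in all late active phases in case (a), and in all active phases in case (b). In case (b) we also treat $Z^0$, and zero in the other even layers, as the values of phase $0$. By \eqref{eq:p1} and \eqref{eq:p2}, the even layers are empty at $t_2$.

\emph{Step 3: values.} Suppose that the predecessors of gate $i$ had values $v_j$ in phase $k-1$. By \eqref{eq:p3},
\[
a(t)=\sum_jW_{ij}\min\{v_j,\tau\}+O(1).
\]
The sum is monotone in $\tau$, both for nonnegative weights and for the weights $(\theta,-\theta)$. Since $v_j\le T_k$,
\begin{equation}\label{eq:value}
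Y(t_{k+1})=\Big(\sum_jW_{ij}v_j\Big)_++O(1).
\end{equation}
The gate for $r$ has value $\theta T_k/8+O(1)$. When layer $1$ is active with sign $+1$, the state $f$ moves from $\Phi+O(1)$ to $-\Phi+O(1)$ and never exceeds $\Phi+C$. So the gate for $\Phi$ has value $\theta\Phi+O(1)$.

\emph{Step 4: layer $0$.} Let $k$ be even. The values of layer $1$ in phase $k+1$ are $\theta(Z',T_{k+1}/8,\Phi)+O(1)$ for some $Z'\ge0$. The gate operations are positively homogeneous and uniformly Lipschitz. By \eqref{eq:value}, the values of layer $m-1$ in phase $k+m-1$ are therefore
\[
\theta^{m-1}G(Z',T_{k+1}/8,\Phi)+O(1).
\]
By \eqref{eq:clip} and Lemma~\ref{lem:clock}(a), each such value $v'$ satisfies $\Lambda v'\le T_{k+m}/5$, whatever $Z'$ is. In case (b), the values reaching layer $0$ before phase $m$ descend from zero values. They are $O(1)$ and satisfy the corresponding bound as well.

The receiving gate in layer $0$ has $Y=\Lambda\min\{v',\tau\}+O(1)$, which is at most a quarter of the phase length. So \eqref{eq:reset} applies to it. Moreover, $y=\Lambda v'+O(1)$ after the first fifth of the phase. If the gate starts empty, $b$ has enough time to reach $\Lambda v'+O(1)$. Thus layer $0$ is regular too, eventually in case (a) and always in case (b).

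Let $Z^k$ be the vector of values of layer $0$ in phase $k$. Then $Z'=Z^k+O(1)$ by \eqref{eq:value}, and \eqref{eq:sim} follows. The constants do not accumulate around the ring, because those in Step~2 do not depend on the preceding layer.

\emph{Step 5: amplitude.} For even $k$, phases $k+1$ and $k+2$ have the same $\varsigma_1$. It is the sign of layer $0$ in phase $k+2$, and the opposite of its sign in phase $k$. Hence
\[
\varsigma_1[b_o]_{t_{k+1}}^{t_{k+3}}=o^k+o^{k+2}+O(1),\qquad
\varsigma_1[f]_{t_{k+1}}^{t_{k+3}}=2\Phi+O(1).
\]
Lemma~\ref{lem:clock}(c) now gives \eqref{eq:balance}.
\end{IEEEproof}

\subsection{Undecidability of Global Stability}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:core}]
\emph{Choice of parameters.} Put $\delta_*=\delta(C_*)$ and $\Phi=10\delta_*$. Fix $R_*=R_*(C_*,\Phi)\ge9\Phi$, and let $\mathcal K=\{(\xi,f):R\le R_*,\ |f|\le\Phi+1\}$.

Consider the clock with $\eta=0$ and $\omega=0$. With $\Sigma(a)=\int_0^a\sigma$, the radially unbounded function
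\[
V=\Sigma(\xi_1)+\Sigma(\xi_2)+4\Phi\,\Sigma\big(f/(2\Phi)\big)
\]
satisfies $\dot V=-40\dot f^{\,2}$. On a bounded solution with $\dot f\equiv0$, the quantity $\dot\xi_2=s_1=2s_3$ is constant, hence zero. Then $\xi_1=f=0$, and so $\xi_2=0$. By LaSalle's principle the clock is globally asymptotically stable.

A globally asymptotically stable Lipschitz system has a smooth, positive definite, radially unbounded Lyapunov function with negative definite derivative \cite[Thm.~4.17]{khalil}. Between two positive level sets, that derivative stays uniformly negative under small additive disturbances. Consequently, if $\eta$ and $\varepsilon$ are small and $\|\omega\|\le\varepsilon$, every solution of \eqref{eq:clock} that visits $\mathcal K$ eventually satisfies
\begin{equation}\label{eq:small}
\|(\xi,f)\|\le1/20.
\end{equation}
The only property of the gates used here is $|\dot b_o|\le1$.

For $\eta=0$, the linearization $BB'$ of \eqref{eq:square} is block triangular. Its clock block is Hurwitz, since the clock is asymptotically stable and linear near $0$. Its gate block is $\dot y=-Ky-W(y-b)$, $\dot b=y-b$. In the variables $(y,b/2)$ this block is strictly row diagonally dominant with negative diagonal, because $K>3\Lambda$. By compactness, $BB'$ is Hurwitz for all small $\eta$ and all $\lambda,\gamma\in[0,1]$.

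Fix a rational $\eta\in(0,\eta_0]$ and a positive $\varepsilon\le\min\{1/100,1/(4\Phi)\}$ with these properties. Put $\gamma=\eta/40$. The matrix $B$ is invertible, and the substitution $X=Bw$ turns \eqref{eq:square} into \eqref{eq:core} with $M=B'B$. This matrix is Hurwitz, and affine in $\lambda$ with rational coefficients.

(a) Discard an initial interval so that $\|\omega\|\le\varepsilon$ and $|f|\le\Phi+1$. Suppose that $R(t)\ge R_*$ from then on. By Lemma~\ref{lem:sim}(a), the late vectors $Z^k$ in each even residue class modulo $m$ form a $\delta_*$-orbit. Its inputs satisfy the hypotheses of Lemma~\ref{lem:map}(a), by Lemma~\ref{lem:clock}(a). Hence $o^k\le\delta_*$ for all large even $k$. Then \eqref{eq:balance} gives $R_{k+3}-R_{k+1}\le-17\delta_*$ for all such $k$, which is impossible.

The clock therefore visits $\mathcal K$, and eventually \eqref{eq:small} holds. Then $|p_l|\le0.06$ and $|g_i|/K\le0.05$. By \eqref{eq:gate}, eventually $|y_i|\le1/5$, and afterwards $|b_i|\le1/4$. From that time on, the argument of every saturation lies in $[-1,1]$.

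(b) Given $\varrho\ge1$, put $C=C_*+13K\varrho$ and $\delta=\delta(C)$. Take $Z_*$ and $r_*$ from Lemma~\ref{lem:map}(b). Consider the ball of radius $\varrho$ whose center has $\xi=(2\varrho,\bar R)$, $f=\Phi$, $y=b=Z_*$ in layer $0$, and zero in all other gates. The number $\bar R$ will be large.

A solution from this ball begins phase $1$ within time $4\varrho$. All states have speed at most $3K$, so Lemma~\ref{lem:sim}(b) applies with $Z^0=Z_*$. We claim that
\[
R_{jm+1}\ge R_1(1+2\gamma)^j\qquad\text{for all }j\in\mathbb N.
\]
Assume this up to index $j$. Then all phases up to $(j+1)m+1$ start with amplitude at least $R_1/1.1\ge R_*(C,\Phi)$. So $Z^0,Z^m,\dots,Z^{(j+1)m}$ is a $\delta$-orbit with inputs
\[
r(i)=T_{im+1}/8\ge R_{im+1}/9\ge r_*(1+2\gamma)^i,\qquad 0\le i\le j.
\]
Lemma~\ref{lem:map}(b) gives $o^{(j+1)m}\ge R_{jm+1}/18$. Sum \eqref{eq:balance} over $k=jm,jm+2,\dots,jm+m-2$. All other outputs are nonnegative, so
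\[
R_{(j+1)m+1}\ge\Big(1+\frac\eta{18}\Big)R_{jm+1}-m(\Phi+\delta)\ge(1+2\gamma)R_{jm+1}
\]
for large $\bar R$, independently of $j$. This proves the claim, and $R(t)\to\infty$. In the coordinates $w$, the chosen set of initial states contains a ball of radius $\varrho/\|B\|$.
\end{IEEEproof}

\begin{cor}\label{cor:sontag}
There is $N$ such that global asymptotic stability of $\dot w=\sigma(Mw)$, for rational Hurwitz $N\times N$ matrices $M$, is $\Pi^0_2$-complete.
\end{cor}

\begin{IEEEproof}
Apply Theorem~\ref{thm:core} to a $\Pi^0_2$-complete set with $\omega=0$, and use Lemma~\ref{lem:upper}.
\end{IEEEproof}

\section{Leader-follower Matrix-weighted Networks}

\subsection{Actuator Saturation}

The matrix $M$ of Theorem~\ref{thm:core} has no Laplacian structure. To realize it with positive definite weights, we let relay agents hold reduced copies of $w$ in other coordinates. The copies move slowly enough to be tracked despite saturation, and they are read back through off-diagonal entries of the weights. The tracking errors $\zeta$ will satisfy
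\begin{equation}\label{eq:slave}
\dot w=\sigma(Mw+H\zeta+\phi'),\qquad \dot\zeta=\sigma(-F\zeta+\phi'')-\Gamma\dot w,
\end{equation}
where $\phi=(\phi',\phi'')$ is an input error.

\begin{lem}\label{lem:slave}
Let $M=M(1/\nu)$ be as in Theorem~\ref{thm:core}. Suppose that $\|\Gamma\|\le1/8$, $\|H\|\le\bar H$, and $F_{ii}-\sum_{j\ne i}|F_{ij}|\ge\kappa$ for all $i$. If $\kappa$ exceeds a threshold that depends on $\bar H$ but not on $\nu$, then:

(a) the system \eqref{eq:slave} without saturations and with $\phi=0$ is asymptotically stable;

(b) if $\nu\in S$ and $\phi(t)\to0$, all solutions of \eqref{eq:slave} tend to zero;

(c) if $\nu\notin S$ and $\alpha(t)\to0$, there is a nonempty open set of initial states from which $\|w(t)\|\to\infty$ for every $\phi$ with $\|\phi(t)\|\le\alpha(t)$.
\end{lem}

\begin{IEEEproof}
Let
\[
c_0=\sup_{\lambda\in[0,1]}\Big(1+\|M(\lambda)\|\int_0^\infty\|e^{M(\lambda)t}\|\,dt\Big)<\infty,
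\]
and require $\bar H/\kappa<\min\{\varepsilon/2,1/c_0\}$. Put $\omega=H\zeta+\phi'$. Inspecting an entry of $\zeta$ of largest modulus gives, almost everywhere where $\zeta\ne0$,
\begin{equation}\label{eq:zeta}
\frac d{dt}\|\zeta\|\le-\sigma\big(\kappa\|\zeta\|-\|\phi\|\big)+\frac18\|\dot w\|.
\end{equation}

(b) Let $\ell=\limsup\|\dot w\|\le1$. By \eqref{eq:zeta}, $\limsup\|\zeta\|\le\ell/(8\kappa)$, so $\limsup\|\omega\|\le\bar H\ell/(8\kappa)<\varepsilon$. By Theorem~\ref{thm:core}(a), eventually $\dot w=Mw+\omega$. Hence $\ell\le c_0\bar H\ell/(8\kappa)$, which forces $\ell=0$. Thus $\zeta$, $\omega$ and $w$ tend to zero.

(a) For the linear system, the suprema over any interval $[0,t]$ satisfy
\[
\sup\|\zeta\|\le\|\zeta(0)\|+\frac{\sup\|\dot w\|}{8\kappa},\qquad
\sup\|\dot w\|\le c_1\|w(0)\|+c_0\bar H\sup\|\zeta\|,
\]
with $c_1$ independent of $t$. So $\ell<\infty$, and the estimates in (b) again give convergence.

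(c) Let $\|\zeta(0)\|<1$. Speeds are bounded and $\alpha(t)\to0$. By \eqref{eq:zeta} there is therefore a time $t_0$, common to all these solutions, after which $\|\zeta\|\le1/\kappa$ and $\|\omega\|\le\varepsilon$. Take a ball of radius at least $t_0+1$ from Theorem~\ref{thm:core}(b), and start $w$ at distance less than $1$ from its center. Then $w(t_0)$ lies in the ball.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Let $S$ be a $\Pi^0_2$ set, and let $N$ be as in Theorem~\ref{thm:core}. For each of the pairs $(n,d)=(3,2N)$ and $(n,d)=(3N+1,2)$, there are networks $\mathcal G_\nu$, $\nu\in\mathbb Z_+$, with the following properties. They share one directed graph, which has a single leader. Their edge weights are positive definite, and affine in $1/\nu$ with rational coefficients. All of them satisfy Assumption~1, and:

(a) if $\nu\in S$, then $\mathcal G_\nu$ reaches global consensus;

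(b) if $\nu\notin S$, then $\max_{i,j}\|x_i-x_j\|\to\infty$ from a nonempty open set of initial states.

Consequently, for some $N$, the problem $\mathsf{GC}(n,d)$ is $\Pi^0_2$-complete whenever $n\ge3$ and $d\ge2N$, and whenever $n\ge3N+1$ and $d\ge2$.
\end{thm}

\begin{IEEEproof}
Label the leader $0$ and translate its constant state to the origin. Put $E=8(M+I)$ with $M=M(1/\nu)$, and define the positive definite matrices
\[
P_\pm=\begin{bmatrix}1&\pm2\\\pm2&5\end{bmatrix},\qquad
Q_\pm=\begin{bmatrix}15&\pm6\\\pm6&11\end{bmatrix}.
\]
A relay listens to a source with weight $\kappa P_\pm$ and to the leader with weight $\kappa Q_\pm$. Write the state of the source as $(w,\zeta_1)$ and that of the relay as $(\zeta_2,\zeta_3\pm w/8)$. Then $w$ cancels from the input of the relay, which is
\begin{equation}\label{eq:relay}
\kappa\begin{bmatrix}\pm2\zeta_1-16\zeta_2\mp8\zeta_3\\ 5\zeta_1\mp8\zeta_2-16\zeta_3\end{bmatrix}.
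\end{equation}
These rows govern $\zeta_2$ and $\zeta_3$. They are diagonally dominant with margin at least $3\kappa$.

\emph{Three agents.} Let $x_1=(w,\zeta_1)$ and $x_2=(\zeta_2,\zeta_3+w/8)$, with all blocks in $\mathbb R^N$. Take $A_{21}=\kappa P_+\otimes I$, $A_{20}=\kappa Q_+\otimes I$, and
\[
A_{12}=\begin{bmatrix}I/2&E\\E^T&\tau I\end{bmatrix},\qquad
A_{10}=\begin{bmatrix}I&\tau I/8\\\tau I/8&2\kappa I\end{bmatrix}-A_{12}.
\]
The input of agent $2$ is \eqref{eq:relay} with the upper signs. The input of agent $1$ is
\[
\begin{bmatrix}Mw-\tau\zeta_1/8+\zeta_2/2+E\zeta_3\\ -2\kappa\zeta_1+E^T\zeta_2+\tau\zeta_3\end{bmatrix}.
\]

\emph{Planar agents.} For each $i\in\underline N$, take an agent $i$ with state $(w_i,\zeta_{1,i})$. Give it two relays $i^\pm$ with states $(\zeta^\pm_{2,i},\zeta^\pm_{3,i}\pm w_i/8)$. Agent $i$ listens to all $2N$ relays and to the leader, with weights
\[
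A_{ij^\pm}=\begin{bmatrix}1/(4N)&\pm E_{ij}/2\\\pm E_{ij}/2&\tau\end{bmatrix},\qquad
A_{i0}=\diag(1/2,\ 2\kappa-2N\tau).
\]
These weights sum to $\diag(1,2\kappa)$. The input of agent $i$ is therefore
\[
\begin{bmatrix}(Mw)_i+\sum_{j,\pm}\big(\zeta^\pm_{2,j}/(4N)\pm E_{ij}\zeta^\pm_{3,j}/2\big)\\[2pt]
-2\kappa\zeta_{1,i}+\sum_{j,\pm}\big(\pm E_{ij}\zeta^\pm_{2,j}/2+\tau\zeta^\pm_{3,j}\big)\end{bmatrix}.
\]

In both constructions, choose first a large integer $\tau$ and then a large integer $\kappa$. By Schur complements, all weights are positive definite for all $\nu$. The dynamics have the form \eqref{eq:slave}, with $\|\Gamma\|=1/8$, with $H$ independent of $\kappa$ and bounded in $\nu$, and with dominance margin at least $\kappa$. Lemma~\ref{lem:slave} with $\phi=0$ gives Assumption~1, (a) and (b).

For the last statement, take $S$ complete and use Lemma~\ref{lem:upper}. To increase $d$, append an identity block to every edge weight. To increase $n$, add followers that listen only to the leader, with identity weight. The added coordinates are decoupled from the others and reach consensus. For the appended blocks this follows from the scalar spanning tree criterion.
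\end{IEEEproof}

\begin{rem}
By Remark~\ref{rem:easy}, the bounds $n\ge3$ and $d\ge2$ are optimal. The three-agent network is the leader-follower model of \cite{pan}, with two agents and one constant external signal, except that $A_{12}=A_{21}$ is not required.
\end{rem}

\begin{rem}
Neither global consensus nor its failure is recursively enumerable. So any effective hierarchy of decidable sufficient conditions, such as linear matrix inequalities or sum-of-squares tests of growing order, misses some network that reaches global consensus. Likewise, no computable function of the weights bounds the size of the initial disagreement needed to expose a failure. Such a bound would make global consensus recursively enumerable, by the proof of Lemma~\ref{lem:upper}.
\end{rem}

\subsection{Event-triggered Mechanisms}

Let $\widehat x_i(t)$ be the state most recently broadcast by agent $i$, and put $e=\widehat x-x$. The event-triggered network is $\dot x=\sigma(-L\widehat x)$.

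\begin{cor}\label{cor:event}
Equip $\mathcal G_\nu$ with a triggering rule under which solutions exist for all time and $\|e(t)\|\le\alpha(t)$, where $\alpha(t)\to0$ and $\alpha$ does not depend on the initial state. Then statements (a) and (b) of Theorem~\ref{thm:main} remain true.
\end{cor}

\begin{IEEEproof}
The leader still does not move. The inputs of the followers are perturbed by the corresponding entries of $-Le$. Apply Lemma~\ref{lem:slave} with the bound $\|L\|\alpha(t)$.
\end{IEEEproof}

\begin{rem}
The corollary covers exponentially decaying thresholds, as in \cite{yi}. It also covers the dynamic rule of \cite{pan} when its parameters $\rho_i$ are zero, since the auxiliary variables then decay exponentially. In both cases, bounded speeds and positive thresholds exclude Zeno behavior. The state-dependent thresholds obtained with $\rho_i>0$ are not covered.
\end{rem}

\section{Examples}

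The networks of Theorem~\ref{thm:main} are large, but saturation can already destroy consensus of two planar agents. Both examples below can be checked by hand.

\subsection{Two Agents Escaping Together}

Let
\[
A_{12}=\begin{bmatrix}5&-2\\-2&1\end{bmatrix},\qquad
A_{21}=\begin{bmatrix}1&-2\\-2&5\end{bmatrix},\qquad\text{so that}\qquad
A_{12}A_{21}^{-1}=\begin{bmatrix}21&8\\-8&-3\end{bmatrix}.
\]
The condition of Theorem~\ref{thm:two} fails. Indeed, if $x_1-x_2=(1,1)^T$, the inputs are $(-3,1)^T$ and $(-1,3)^T$. Both saturate to $(-1,1)^T$, so the agents travel in parallel forever.

\subsection{Nearly Undirected Networks}

For $a>2$, let
\[
A_{21}=\begin{bmatrix}a^2+1&a^2-1\\a^2-1&a^2+1\end{bmatrix},\qquad A_{12}=A_{21}+\diag(4,-4).
\]
The matrix $A_{21}^{-1}\diag(4,-4)$ has eigenvalues $\pm2/a$. Hence
\[
(1-2/a)A_{21}\preceq A_{12}\preceq(1+2/a)A_{21}.
\]
Yet the second diagonal entry of $A_{12}A_{21}^{-1}$ is $-1/a^2$, so global consensus fails. The requirement $A_{ij}=A_{ji}$ in \cite{pan} therefore cannot be replaced by any fixed relative tolerance.

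\section{Conclusion}

For saturated single integrators with positive definite matrix weights, global consensus has an exact test when there are two agents or scalar states. It is $\Pi^0_2$-complete for three agents of a fixed large dimension and for a fixed large number of planar agents, even when the unsaturated network reaches consensus. The proof also shows that global asymptotic stability of continuous-time saturated linear systems is $\Pi^0_2$-complete in a fixed dimension. We have not estimated that dimension, and all of our hard networks have a stationary leader. The smallest undecidable sizes, and the case of strongly connected networks with at least three agents, are left open.

\end{document}
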